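# Sharp Limits on Mixed-GUE Quantum Geometry in Resonant Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Zhou proposed that many virtual hopping paths turn the self-energy of a resonant block into a family of identically distributed GUE matrices. We determine how accurately this proposal can describe the quantum geometric tensor (QGT). For a two-site block attached to a bath by complex Gaussian hopping with a common variance profile, we find the exact QGT distribution for every parameter-independent bath and every number $D$ of parameters. It is the GUE beta-prime law averaged over a complex scale. For this coupling and any bath, the Kolmogorov distance from the GUE law is at least an explicit constant $d_D>0.19$, which is optimal for each $D$. In an Anderson lattice with growing hopping range and sufficiently strong disorder, a discrepancy remains after any rescaling. The two-site density converges to a difference of two beta-prime densities. For larger blocks and $D\ge2$, the limiting QGT shape of the extreme levels is not that of the GUE.

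## I. INTRODUCTION

The quantum geometric tensor measures how an eigenstate responds to external parameters [1]. In a disordered system it is a random matrix. Its statistics are usually modeled by drawing the Hamiltonian and its derivatives independently from a Gaussian ensemble.

For such models, exact results cover the fidelity susceptibility [2], the trace for small matrices [3], the two-parameter tensor for large matrices [4], and the one-parameter response at the spectral edge [5]. Jiang and Zhou [6] found the QGT eigenvalue distribution of the Gaussian unitary ensemble (GUE) for sizes $N=2,3$ and any number $D$ of parameters. They also proposed a microscopic origin for this "mixed-GUE" model. The self-energy of a resonant block in an Anderson lattice is a sum over many virtual paths, and they argued that it should therefore be a GUE matrix. They attributed the residual deviation in their simulation to finite connectivity and anisotropic covariances.

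There is reason to test this argument. Self-energies have long tails [7], and Cauchy laws are generic for scalar resolvents [8]. For chaotic baths, the matrix Cauchy law [9,10] and the statistics of parametric derivatives [11] are known. Long tails do not settle the question, however, because the QGT is unchanged when a matrix and its derivatives are multiplied by a common random factor. To our knowledge, neither the QGT distribution of the self-energy nor a bound on its distance from the GUE law has been obtained.

In this work we solve the two-site problem with isotropic Gaussian coupling for an arbitrary parameter-independent bath. The solution gives two optimal bounds. The first holds for every bath and reflects a factor of two in the scale. The second holds for baths of independent levels at energies inside the band, and it survives rescaling. We then find the many-path limit of the lattice model of Ref. [6] at strong disorder. We use two established tools: integration of a joint Fourier–Laplace transform, as in the theory of self-normalized sums [12], and fractional moments of Green functions [13].

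Section II defines the model. Section III gives the exact distribution for $N=2$, and Sec. IV gives the optimal distance from the GUE law. Section V treats disordered baths, Sec. VI treats the shape for $N\ge3$, and Sec. VII concludes. The longer proofs are in Appendices A–E.

## II. MODEL AND GAUSSIAN REDUCTION

Let $P$ denote a block of $N$ sites and $Q$ the remaining sites, which we call the bath. Following Ref. [6], we fix a real energy $E$ and study

$$
\Sigma(y)=H_{PQ}(y)\,[E-H_{QQ}(y)]^{-1}H_{QP}(y),\qquad y\in\mathbb R^D. \tag{1}
$$

Let $u$ be a unit eigenvector of $\Sigma=\Sigma(0)$ with simple eigenvalue $E_n$, and put $\Pi=1-uu^\dagger$. Its QGT is

$$
G_{\mu\nu}=z_\mu^\dagger z_\nu,\qquad z_\mu=(\Sigma-E_n)^{-1}\Pi\,(\partial_\mu\Sigma)\,u . \tag{2}
$$

The scale is $S=\operatorname{tr}G$, and the shape is the spectrum of $G/S$.

In the mixed-GUE model, $\Sigma$ and the $\partial_\mu\Sigma$ are replaced by independent, identically distributed GUE matrices. Write $\Gamma_a$ for independent Gamma variables of shape $a$ and unit rate. For $N=2$ the mixed-GUE scale is $S_0=\Gamma_D/(4\Gamma_{3/2})$ [6]. The density of $cS_0$ is

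$$
f_c(s)=\frac{4^D}{B(D,\frac32)}\,\frac{c^{3/2}s^{D-1}}{(c+4s)^{D+3/2}} . \tag{3}
$$

We extend this expression to $\operatorname{Re}c>0$ using principal branches.

We call the coupling **isotropic** if

$$
H_{QP}(y)=T\Big(V_0+\sum_{\mu=1}^D y_\mu V_\mu\Big),\qquad T=\operatorname{diag}(t_k), \tag{4}
$$

where $V_0,\dots,V_D$ have independent standard complex Gaussian entries. All block sites then have the same variance profile, so there is no covariance anisotropy. The triple $(E,T,H_{QQ}(\cdot))$ may be deterministic or random, but must be independent of the $V_\mu$. We assume that $H_{QQ}$ is differentiable and that

$$
R=T[E-H_{QQ}(0)]^{-1}T
$$

exists and is nonzero. The bath is **static** if $H_{QQ}$ does not depend on $y$. A static bath may have any geometry and any internal hopping.

Let $r_k$ be the eigenvalues of $R$. For a static bath, unitary invariance gives, after a scalar shift of $\Sigma$,

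$$
\Sigma=\sum_k r_k(v_kv_k^\dagger-1),\qquad
\partial_\mu\Sigma=\sum_k r_k(v_{\mu k}v_k^\dagger+v_kv_{\mu k}^\dagger). \tag{5}
$$

Here $v_k,v_{\mu k}\in\mathbb C^N$ are independent standard Gaussian vectors. The series converge almost surely whenever $0<\sum r_k^2<\infty$, and we count such infinite sequences as static baths too. Define

$$
A=\sum_k r_k^2\,v_kv_k^\dagger . \tag{6}
$$

Given the $r_k$ and $v_k$, the variables $\Pi v_{\mu k}$ and $v_{\mu k}^\dagger u$ are independent circular Gaussians. The $z_\mu$ are therefore independent circular Gaussian vectors in $u^\perp$, and

$$
G\overset d=X^\dagger CX,\qquad
C=(\Sigma-E_n)^{-1}\big[(u^\dagger Au)\Pi+\Pi A\Pi\big](\Sigma-E_n)^{-1}, \tag{7}
$$

where $X$ is an independent $(N-1)\times D$ standard complex Gaussian matrix.

## III. EXACT EIGENVALUE DISTRIBUTION FOR $N=2$

### A. A beta-prime law with complex scale

For $N=2$, the only nonzero eigenvalue of $G$ is $S$. Let $\Delta$ be the level spacing of $\Sigma$, which is almost surely positive. Equation (7) becomes

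$$
S\overset d=\frac{\Gamma_D}{Y},\qquad Y=\frac{\Delta^2}{\operatorname{tr}A}. \tag{8}
$$

The numerator and denominator of $Y$ are built from the same paths and are dependent. Nevertheless, the whole effect of the bath is carried by one random number.

**Theorem 1.** *Let $N=2$ and $D\ge1$, with isotropic coupling and any static bath. Put*

$$
c=2(1+i\eta),\qquad \eta=\frac{A_{11}-A_{22}}{2\sqrt{A_{11}A_{22}}}. \tag{9}
$$

*Then $S$ has density*

$$
p_S(s)=\mathbb E\,f_c(s). \tag{10}
$$

The proof is in Appendix A. The average is real because $\eta$ is symmetric.

### B. Sum rules

Let $\varrho\in[0,1]$ be the difference of the eigenvalues of $A$ divided by their sum. The law of $A$ is unitarily invariant, so $(A_{11}-A_{22})/\operatorname{tr}A=\varrho U$, with $U$ uniform on $[-1,1]$ and independent of $\varrho$. Hence

$$
\eta=\frac{\varrho U}{\sqrt{1-\varrho^2U^2}},\qquad 2\le|c|\le\frac2{\sqrt{1-U^2}} . \tag{11}
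$$

The inequality $|c+4s|\ge(|c|+4s)/\sqrt2$ gives

$$
|f_c(s)|\le2^{(2D+3)/4}f_{|c|}(s). \tag{12}
$$

These bounds allow us to integrate Eq. (10) against $s^p$. The identity $\int s^pf_c\,ds=c^p\,\mathbb ES_0^p$ extends analytically from real $c$, so

$$
\mathbb ES^p=\mathbb Ec^p\;\mathbb ES_0^p,\qquad -D<p<\tfrac32 . \tag{13}
$$

At $p=1$ the bath drops out:

$$
\mathbb ES=2\,\mathbb ES_0=D . \tag{14}
$$

The moment $p=-1$ counts the contributing paths. Define their weights and mean inverse participation ratio by

$$
p_k=\frac{r_k^2|v_k|^2}{\sum_jr_j^2|v_j|^2},\qquad \mathcal I=\mathbb E\sum_kp_k^2 .
$$

We have $\varrho=|\sum_kp_k\mathbf n_k|$, where the Bloch vectors $\mathbf n_k$ of the $v_k$ are independent, uniform, and independent of the weights. Thus $\mathbb E\varrho^2=\mathcal I$. Since $\operatorname{Re}c^{-1}=(1-\varrho^2U^2)/2$, we get $\mathbb Ec^{-1}=(1-\mathcal I/3)/2$. For $D\ge2$ this gives

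$$
\frac{\mathbb ES\;\mathbb ES^{-1}}{\mathbb ES_0\;\mathbb ES_0^{-1}}=1-\frac{\mathcal I}{3}. \tag{15}
$$

The left side is unchanged by rescaling $S$, and it equals one for every multiple of $S_0$.

## IV. OPTIMAL DISTANCE FROM THE MIXED-GUE LAW

### A. The lower bound

Write $d_{\rm K}(S,S')=\sup_s|\Pr(S\le s)-\Pr(S'\le s)|$ for the Kolmogorov distance.

**Theorem 2.** *Let $N=2$ and $D\ge1$, with isotropic coupling and any bath, static or not. Then*

$$
\Pr(S\le s)\le\Pr(2S_0\le s)\qquad\text{for }0<s\le D+1, \tag{16}
$$

*and*

$$
d_{\rm K}(S,S_0)\ge d_D:=d_{\rm K}(2S_0,S_0). \tag{17}
$$

*The constant $d_D$ is the best possible for every $D$.*

The inequalities are proved in Appendix B. Explicitly,

$$
d_D=\int_0^{s_D}(f_1-f_2)\,ds,\qquad \frac{1+4s_D}{2+4s_D}=2^{-3/(2D+3)} . \tag{18}
$$

This gives $d_1=\frac12(2-2^{2/5})^{5/2}\approx0.191$ and $d_3\approx0.254$. Multiplication by an independent $\mathrm{Beta}(1,D-1)$ variable turns $\Gamma_D$ into $\Gamma_1$ and cannot increase $d_{\rm K}$. Therefore $d_D\ge d_1$ for all $D$.

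### B. Baths that approach the bound

Take static baths with $\sum r_k^2=1$ and $\max_k|r_k|\to0$. The Lindeberg central limit theorem applies jointly to the sums in Eq. (5). The $D+1$ matrices are uncorrelated and converge to independent GUE matrices. The entries of $\Sigma$ have variance one, while those of $\partial_\mu\Sigma$ have variance two. For every $N$, $D$ and level,

$$
G\ \xrightarrow{\ d\ }\ 2\,G^{\rm GUE}. \tag{19}
$$

For $N=2$, this proves the optimality claimed in Theorem 2.

The factor of two arises because each path crosses the block–bath boundary twice. It can be absorbed by rescaling the parameters by $\sqrt2$. With that correction, the GUE results of Ref. [6] do describe many paths of comparable strength. An example is a uniformly coupled bath at an energy a fixed distance outside its band.

## V. RESONANT-DISORDERED BATHS

### A. A bound that survives rescaling

For independent levels and an energy inside the band, the paths never become comparable, however many there are.

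**Theorem 3.** *Let $N=2$, with isotropic coupling and any deterministic profile $T$. Let $H_{QQ}=\operatorname{diag}(\epsilon_k)$, with the $\epsilon_k$ independent and uniform on $[-W/2,W/2]$, and fix $|E|<W/2$. Then $\mathcal I>1/2$. Consequently, for $D\ge2$,*

$$
\mathbb ES\;\mathbb ES^{-1}<\tfrac56\;\mathbb ES_0\;\mathbb ES_0^{-1}. \tag{20}
$$

*The constants $1/2$ and $5/6$ are optimal.*

*Proof.* Discard the sites with $t_k=0$. The variable $x=E-\epsilon_k$ is uniform on an interval $[x_-,x_+]$ with $x_-<0<x_+$. With all other variables fixed, $p_k=1/(1+bx^2)$ for some $b\ge0$. Therefore

$$
\partial_x(xp_k)=2p_k^2-p_k .
$$

The average of the left side over $x$ is $W^{-1}[xp_k]_{x_-}^{x_+}>0$. Summing over $k$ gives $2\mathcal I-1>0$, and Eq. (15) gives Eq. (20). Appendix C shows that $\mathcal I\to1/2$ when $E/W$ is fixed and $\max t_k^2/\sum t_k^2\to0$. ∎

The effective number of paths, $1/\mathcal I$, is thus always below two. The limiting value $1/2$ is the known inverse participation ratio for the normalized jumps of a $\frac12$-stable process [14].

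### B. The many-path limit of the Anderson lattice

We now take the lattice model of Ref. [6]. Its coupling is not isotropic and its bath is not static.

The on-site energies are independent and uniform on $[-W/2,W/2]$. The hopping matrix is $J_0+\sum y_\mu J_\mu$, where the layers are independent Hermitian matrices with zero diagonal. Their entries above the diagonal are independent circular Gaussians, with

$$
\mathbb E|(J_\mu)_{ij}|^2=t_{ij}^2,\qquad t_{ij}=t\,e^{-|i-j|/l}\,\mathbf 1\{|i-j|\le\kappa l\}. \tag{21}
$$

The block consists of $N$ fixed sites of $\mathbb Z^2$, labeled $1,\dots,N$. The lattice is any finite set containing all sites within distance $\kappa l$ of the block. The entries of $H_{PP}$ do not enter $\Sigma$, so they may be conditioned to be resonant. Put $\gamma=W^{-1}\sum_{k\in Q}t_{k1}^2$.

The **Poisson bath** is the static bath (5) in which the numbers $1/r_k$ form a Poisson process of unit intensity on $\mathbb R$.

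**Theorem 4.** *Fix $N$, $D$, $\kappa>0$ and $\delta>0$. Let $l\to\infty$ with $W/t\ge l^{2+\delta}$ and $|E|\le(\frac12-\delta)W$, and with arbitrary lattice sizes. Up to a scalar shift of $\Sigma$, the matrices $\Sigma/\gamma$ and $\partial_\mu\Sigma/\gamma$ converge jointly in law to those of the Poisson bath. The QGT of each level converges in law to that of the Poisson bath.*

*For $N=2$, the limiting densities of $x=\Delta/(\pi\gamma)$ and of $S$ are*

$$
p(x)=\frac{4x^2}{\pi(1+x^2)^2}, \tag{22}
$$

$$
p_S(s)=2f_3(s)-f_4(s). \tag{23}
$$

*The law (22) is at Kolmogorov distance greater than $1/5$ from every rescaling of the $2\times2$ GUE spacing law. The law (23) is not a rescaling of $f_1$.*

The proof is in Appendices C and D. The limit has quadratic level repulsion. It also has the head $s^{D-1}$ and the tail $s^{-5/2}$ of the GUE trace law. Observing these exponents therefore does not show that a resonant block has GUE statistics.

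## VI. SHAPE STATISTICS FOR $N\ge3$

For larger blocks the QGT has a nontrivial shape, which no common rescaling of the parameters can change.

**Theorem 5.** *Let $N\ge3$ and $D\ge2$, and consider the lowest or the highest level. The QGT shape distribution of the Poisson bath differs from that of the same level in the mixed-GUE model. In particular, the shape does not converge to the GUE law in the limit of Theorem 4.*

The reason is visible in Eq. (7). One nearly resonant bath site pushes a level far from all the others and makes $C$ almost scalar. A relative spread $\varepsilon$ in the eigenvalues of $C$ then occurs with probability at least of order $\varepsilon$. In the GUE, the same event requires the other levels to nearly coincide, and level repulsion suppresses it. Appendix E shows that this difference survives the average over $X$.

## VII. CONCLUSION AND DISCUSSION

With isotropic coupling, the self-energy of a two-site block is exactly solvable for every static bath. Its mean QGT trace is always twice the mixed-GUE value, and $d_D$ is the infimum of its distance from the mixed-GUE law over all baths. Many paths of comparable strength recover GUE geometry after rescaling. The many-path limit of the strongly disordered lattice is instead the Poisson bath, for which Eqs. (22) and (23) replace the GUE formulas.

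As in Ref. [6], these results concern eigenvectors of $\Sigma$ at fixed energy, rather than eigenstates of the full lattice. The simulation in that work uses a finite hopping range and unequal coupling profiles, so Theorems 1–3 do not apply to it directly. They show, together with Theorem 4, that neither removing the anisotropy nor increasing the connectivity at strong disorder makes the GUE description exact. We have not obtained a closed form for the limiting QGT density when $N\ge3$.

## APPENDIX A: PROOF OF THE COMPLEX-SCALE FORMULA

### 1. A transform identity

First fix a bath with $K<\infty$ values $r_k$. Put $h=\Sigma_{11}-\Sigma_{22}$ and $\tau_a=A_{aa}$. The variables $|v_{k1}|^2$ and $|v_{k2}|^2$ are independent unit exponentials. For $a,b\ge0$,

$$
\begin{aligned}
\mathbb E\,e^{i(a-b)h-ab(\tau_1+\tau_2)}
&=\prod_k\frac1{(1+abr_k^2)^2+(a-b)^2r_k^2}\\
&=\prod_k\frac1{(1+a^2r_k^2)(1+b^2r_k^2)}
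=\mathbb E\,e^{-a^2\tau_1-b^2\tau_2}.
\end{aligned} \tag{A1}
$$

Set $a=\sqrt x\,e^\theta$, $b=\sqrt x\,e^{-\theta}$ and $w=4\sinh^2\theta$, with $\theta\ge0$. Subtract Eq. (A1) from its value at $\theta=0$ and integrate against $dx/x$ over $(0,\infty)$. Call the result $\Psi(w)$.

On the right side, Frullani's integral gives

$$
\Psi(w)=\mathbb E\log\frac{e^{2\theta}\tau_1+e^{-2\theta}\tau_2}{\tau_1+\tau_2}.
$$

Fubini's theorem applies because, for each sample, the integrand has one sign and its integral has modulus at most $2\theta$. The pair $(\tau_1,\tau_2)$ is exchangeable, and

$$
\frac{(e^{2\theta}\tau_1+e^{-2\theta}\tau_2)(e^{-2\theta}\tau_1+e^{2\theta}\tau_2)}{(\tau_1+\tau_2)^2}
=\frac{\eta^2+(1+w/2)^2}{\eta^2+1}=\Big|1+\frac wc\Big|^2 .
$$

Using the symmetry of $\eta$, we obtain

$$
\Psi(w)=\mathbb E\log(1+w/c). \tag{A2}
$$

On the left side, put $Z=h/\sqrt{\tau_1+\tau_2}$. Unitary invariance gives $Z=\sqrt Y\,U'$, with $U'$ uniform on $[-1,1]$ and independent of $Y$. Hence

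$$
\Psi(w)=\mathbb E\int_0^\infty e^{-x}\big[1-\cos(\sqrt{wx}\,Z)\big]\frac{dx}x
=\sum_{m\ge1}(-1)^{m+1}\frac{(m-1)!}{(2m+1)!}\,w^m\,\mathbb EY^m . \tag{A3}
$$

The Cauchy–Schwarz inequality gives $Y\le\sum_k|v_k|^2\overset d=\Gamma_{2K}$, so the expansion converges absolutely for $w<4$.

### 2. The density

Since $|c|\ge2$, we can compare coefficients in Eqs. (A2) and (A3). With $(\cdot)_m$ the rising factorial,

$$
\mathbb EY^m=\frac{(2m+1)!}{m!}\,\mathbb Ec^{-m}=4^m(\tfrac32)_m\,\mathbb Ec^{-m}.
$$

Summing the exponential series for $0<s<1/2$ gives

$$
\mathbb Ee^{-sY}=\mathbb E\,\frac{c^{3/2}}{(c+4s)^{3/2}} . \tag{A4}
$$

Both sides are analytic for $\operatorname{Re}s>0$, where $|c/(c+4s)|\le1+2|s|$. Thus Eq. (A4) holds throughout that half-plane. It extends to infinite baths by truncation and bounded convergence, and to random baths by averaging.

Finally, Eq. (8) gives

$$
p_S(s)=\frac{s^{D-1}}{\Gamma(D)}(-\partial_s)^D\,\mathbb Ee^{-sY}=\mathbb Ef_c(s).
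$$

This proves Theorem 1. ∎

## APPENDIX B: PROOF OF THE DISTANCE BOUND

### 1. Reduction to a static bath

If $H_{QQ}$ depends on $y$, then $\partial_\mu\Sigma$ has an extra term determined by $V_0$ and the bath. Given these, the Gaussian vector $(z_1,\dots,z_D)$ keeps its scalar covariance and acquires a mean. A noncentral chi-square variable is stochastically larger than the central one. It therefore suffices to prove Eq. (16) for static baths.

### 2. A kernel with one sign change

Fix $s>0$ and put $a=4s$. By Eq. (12), the function $F(c)=\int_s^\infty f_c(s')\,ds'$ is analytic and bounded for $\operatorname{Re}c>0$, and $\Pr(S>s)=\mathbb EF(c)$. Differentiating $\Pr(S_0>s/c)$ at real $c$ gives

$$
F'(c)=\frac{a^D}{B(D,\frac32)}\,c^{1/2}(c+a)^{-D-3/2}. \tag{B1}
$$

Write $\sqrt{1-x}=1-\sum_{j\ge1}b_jx^j$, where all $b_j>0$. Expanding

$$
c^{1/2}(c+a)^{-D-3/2}=(c+a)^{-D-1}\sqrt{1-\frac a{c+a}}
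$$

gives the absolutely convergent representation $F'(c)=\int_0^\infty e^{-cx}\psi(x)\,dx$, with

$$
\psi(x)=\frac{(ax)^De^{-ax}}{B(D,\frac32)}\Big[\frac1{D!}-\sum_{j\ge1}\frac{b_j(ax)^j}{(D+j)!}\Big].
$$

The bracket decreases from $1/D!$ to $-\infty$. Hence $\psi$ is positive up to some point $x_0>0$ and negative beyond it.

Integrate $F'$ from $2$ to $2+2i\eta$, take real parts, and average. This gives

$$
\Pr(S>s)-\Pr(2S_0>s)=\int_0^\infty xe^{-2x}\psi(x)\,\omega(x)\,dx,\qquad
\omega(x)=\frac{\mathbb E[1-\cos2\eta x]}{x^2}. \tag{B2}
$$

### 3. Monotonicity of $\omega$

By Eq. (11), given $\varrho>0$, the density of $\eta$ is proportional to $(1+\eta^2)^{-3/2}$ on a centered interval. This density is even and nonincreasing in $|\eta|$. Thus $2\eta$ is a mixture of uniform laws on intervals $[-L,L]$, and $\omega$ is the corresponding mixture of the functions

$$
L^2k(Lx),\qquad k(x)=\frac{x-\sin x}{x^3}.
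$$

The function $k$ is positive. Its derivative has the sign of $3\sin x/(2+\cos x)-x$. That expression vanishes at zero and has derivative $-(1-\cos x)^2/(2+\cos x)^2$. Hence $k$ and $\omega$ are nonincreasing.

It follows that $\psi(x)[\omega(x)-\omega(x_0)]\ge0$ for all $x$. The right side of Eq. (B2) is therefore at least

$$
\omega(x_0)\int_0^\infty xe^{-2x}\psi(x)\,dx=-\omega(x_0)F''(2)
=\omega(x_0)F'(2)\Big[\frac{D+3/2}{2+4s}-\frac14\Big].
$$

This is nonnegative for $s\le D+1$, which proves Eq. (16).

### 4. The Kolmogorov distance

The ratio

$$
\frac{f_2(s)}{f_1(s)}=2^{3/2}\Big(\frac{1+4s}{2+4s}\Big)^{D+3/2}
$$

is increasing and equals one at $s_D$. This proves Eq. (18). At $s=D+1$, Bernoulli's inequality shows that the ratio is at least $2^{3/2}\cdot\frac34>1$. Thus $s_D<D+1$, and Eq. (16) at $s=s_D$ gives Eq. (17). ∎

## APPENDIX C: THE POISSON BATH

### 1. Convergence of diagonal baths

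Let $r_k=t_k^2/(E-\epsilon_k)$, with $|E|\le(\frac12-\delta)W$. Put $\gamma=\sum t_k^2/W$ and $w_k=t_k^2/\sum_jt_j^2$, and suppose that $\max w_k\to0$.

The points $\gamma/r_k$ are independent. The $k$th point has density $w_k$ on an interval containing $[-\delta/w_k,\delta/w_k]$, and density zero elsewhere. The points in any fixed window $[-L,L]$ therefore converge to a Poisson process of unit intensity. Outside the window,

$$
\mathbb E\sum_{k:\,|\gamma/r_k|>L}(r_k/\gamma)^2\le\frac2L ,
$$

and the same bound holds for the Poisson process. This controls the remainders of the series (5) in mean square, and the remainder of the series (6) in mean. Hence $(\Sigma/\gamma,\partial_\mu\Sigma/\gamma,A/\gamma^2)$ converges jointly in law to the Poisson bath.

The limiting $\Sigma$ has a density. Indeed, it contains a conditionally independent summand $V^\dagger R'V$, with $R'$ invertible and $V$ an $N\times N$ Gaussian matrix. The map $V\mapsto V^\dagger R'V$ is a submersion at every invertible $V$. The limiting spectrum is thus almost surely simple, and the QGT converges by continuity.

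### 2. Closed forms for $N=2$

Averaging Eq. (A1) over the Poisson process gives

$$
\mathbb Ee^{-a^2\tau_1-b^2\tau_2}
=\exp\Big\{-\!\int_{\mathbb R}\Big[1-\frac{q^4}{(q^2+a^2)(q^2+b^2)}\Big]dq\Big\}
=\exp\Big\{-\pi\,\frac{a^2+ab+b^2}{a+b}\Big\}. \tag{C1}
$$

In the variables of Appendix A, the exponent is $-\pi\sqrt x\,(3+w)/\sqrt{4+w}$. Equation (A2) used only the exchangeability of $(\tau_1,\tau_2)$, so it applies here. Frullani's integral in $\sqrt x$ gives

$$
\mathbb E\log(1+w/c)=2\log(1+w/3)-\log(1+w/4).
$$

Therefore

$$
\mathbb Ec^{-m}=2\cdot3^{-m}-4^{-m},\qquad m\ge0. \tag{C2}
$$

Inserting this in Eq. (A4) and continuing analytically, we find

$$
\mathbb Ee^{-sY}=2(1+4s/3)^{-3/2}-(1+s)^{-3/2}.
$$

Differentiating $D$ times proves Eq. (23). If this density were some $f_c$ with $c>0$, its mean would force $c=2$. The tail amplitudes exclude this, since $2\cdot3^{3/2}-4^{3/2}\ne2^{3/2}$.

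Equation (C2) also gives $\mathbb Ec^{-1}=5/12$, so $\mathcal I=1/2$. Since $\mathcal I=\mathbb E\varrho^2$ is the mean of a bounded function that is continuous at $A\neq0$, the convergence above completes the proof of Theorem 3.

Setting $b=0$ in Eqs. (A1) and (C1) shows that $h$ is Cauchy with scale $\pi$. The variable $h$ is one component of an isotropic three-dimensional vector of length $\Delta$. That vector has the three-dimensional Cauchy law, whose radial density is Eq. (22).

### 3. Distance from the GUE spacing law

The distribution function of Eq. (22) is

$$
\Phi(x)=\frac2\pi\Big[\arctan x-\frac x{1+x^2}\Big].
$$

A rescaled GUE spacing has distribution function $M(x/\sigma)$, where $M$ is that of a chi variable with three degrees of freedom. If $\sigma\ge1.8$, then

$$
\Phi(1.5)-M(1.5/\sigma)\ge\Phi(1.5)-M(5/6)>0.331-0.126>\tfrac15 .
$$

If $\sigma\le1.8$, then

$$
M(5.4/\sigma)-\Phi(5.4)\ge M(3)-\Phi(5.4)>0.9707-0.7695>\tfrac15 .
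$$

## APPENDIX D: CONVERGENCE OF THE LATTICE MODEL

Take units with $W=1$. Then $t\le l^{-2-\delta}$, and $\gamma$ is of order $t^2l^2$. Let $\mathcal K$ be the set of $O(l^2)$ bath sites coupled to the block. Write

$$
g=(E-H_{QQ}(0))^{-1},\qquad g^0=\operatorname{diag}(E-\epsilon_k)^{-1}.
$$

Choose $\alpha\in(2/3,1)$ with $(4+\delta)\alpha>4$, so that $l^2t^\alpha=o(l^{2\alpha-2})$. The symbols $O_P$ and $o_P$ denote estimates in probability. All estimates are uniform in the lattice size.

### 1. Off-diagonal Green functions

We use the fractional-moment argument of Ref. [13]. Let $g^{(i)}$ be the Green function with site $i$ removed. The Schur complement formula gives

$$
g_{ii}=\frac1{\zeta_i-\epsilon_i},\qquad g_{ij}=g_{ii}\sum_k(J_0)_{ik}\,g^{(i)}_{kj}\quad(j\ne i).
$$

Here $\zeta_i$ does not depend on $\epsilon_i$, and $g^{(i)}$ depends on neither $\epsilon_i$ nor the $(J_0)_{ik}$. The average of $|g_{ii}|^\alpha$ over $\epsilon_i$ is at most $c_\alpha=2^\alpha/(1-\alpha)$. Also,

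$$
\Theta:=\max_i\sum_k\mathbb E|(J_0)_{ik}|^\alpha=O(l^2t^\alpha)\to0 .
$$

Once $2c_\alpha\Theta\le1$, induction on the number of sites gives

$$
\sum_{j\ne i}\mathbb E|g_{ij}|^\alpha\le2c_\alpha^2\Theta,\qquad \sum_j\mathbb E|g_{ij}|^\alpha\le2c_\alpha .
$$

Put $\Omega=\sum_{i\in\mathcal K}\sum_{j\ne i}|g_{ij}|$. Then $\mathbb E\Omega^\alpha=O(l^4t^\alpha)=o(l^{2\alpha})$, so $\Omega=o_P(l^2)$.

### 2. Removing the bath hopping

With probability $1-O(\varepsilon)$, every $i\in\mathcal K$ has $|E-\epsilon_i|\ge\varepsilon l^{-2}$. Taking means with this truncation gives

$$
\sum_{i\in\mathcal K}|g^0_{ii}|^2=O_P(l^4). \tag{D1}
$$

The largest hopping amplitude touching $\mathcal K$ is $O_P(t\sqrt{\log l})$. The resolvent identity reads $g_{ii}-g^0_{ii}=g^0_{ii}\sum_j(J_0)_{ij}g_{ji}$. Consequently,

$$
\sum_{i\in\mathcal K}\sum_j|g_{ij}-g^0_{ij}|\le\big[1+O_P(tl^2\sqrt{\log l})\big]\,\Omega=o_P(l^2). \tag{D2}
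$$

The block–bath amplitudes are independent of $g$ and have variance at most $t^2$. Replacing $g$ by $g^0$ therefore changes $\Sigma$ by $o_P(\gamma)$. The same holds for the two terms of $\partial_\mu\Sigma$ in which a block–bath amplitude is differentiated.

The third term of $\partial_\mu\Sigma$ has entries $\phi_a^\dagger(J_\mu)_{QQ}\phi_b$, where the $\phi_a$ are the columns of $gH_{QP}(0)$. Equations (D1) and (D2) give $\|\phi_a\|^2=O_P(t^2l^4)$. Given these vectors, each entry has mean zero and variance at most $t^2\|\phi_a\|^2\|\phi_b\|^2$. This term is therefore $O_P(t^3l^4)=o_P(\gamma)$.

### 3. Equalizing the profiles

We have $|t_{ka}-t_{k1}|=O(t/l)$, except at $O(l)$ sites near the cutoff, where the difference is at most $t$. Replace every $t_{ka}$ by $t_{k1}$, keeping the underlying standard Gaussians. Since $\mathbb E|g^0_{kk}|^\alpha\le c_\alpha$, the resulting error has $\alpha$th moment

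$$
O\big(t^{2\alpha}(l^{2-\alpha}+l)\big)=o(\gamma^\alpha),
$$

where we used $\alpha>2/3$.

What remains is a static diagonal bath with isotropic coupling and $\max w_k=O(l^{-2})$. Appendix C completes the proof of Theorem 4. ∎

## APPENDIX E: PROOF THAT THE SHAPES DIFFER

### 1. A property determined by the shape

Both models have the form $G=X^\dagger CX$ with $C$ positive definite. In the mixed-GUE model, $C=N^{-1}\operatorname{diag}\big((E_m-E_n)^{-2}\big)_{m\ne n}$. Both laws are $U(D)$ invariant, so the shape distribution determines the law of $G/S$. It thus determines the law of

$$
\zeta(G)=\frac{G_{11}}{\sqrt{G_{11}G_{22}-|G_{12}|^2}} .
$$

Apply the Gram–Schmidt procedure to the first two columns of $X$. They become $\mathcal UL$, where $\mathcal U$ is a Haar-distributed two-frame and $L$ is an independent upper triangular matrix. The diagonal entries of $L$ are independent, with $L_{11}^2\overset d=\Gamma_{N-1}$ and $L_{22}^2\overset d=\Gamma_{N-2}$. With $\hat C=\mathcal U^\dagger C\,\mathcal U$,

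$$
\zeta(G)=\frac{L_{11}}{L_{22}}\,\zeta(\hat C).
$$

The characteristic function of $\log(L_{11}/L_{22})$ is a product of Gamma functions and has no zeros. Hence the shape distribution determines the law of $\zeta(\hat C)$.

Let $e^{2\theta}\ge1$ be the eigenvalue ratio of $\hat C$. Given $\theta$, the variable $\zeta(\hat C)$ is uniform on $[e^{-\theta},e^\theta]$. It has a bounded density if and only if

$$
\mathbb E\,\frac1{\sinh\theta}<\infty . \tag{E1}
$$

Sufficiency is immediate. Necessity follows from Fatou's lemma applied to $\Pr(|\zeta(\hat C)-1|<\varepsilon)/\varepsilon$ as $\varepsilon\to0$.

We show that Eq. (E1) holds for the GUE and fails for the Poisson bath. By symmetry it suffices to treat the highest level.

### 2. The GUE

Order the levels as $E_1<\dots<E_N$, and let $C_{\max}$ and $C_{\min}$ be the extreme eigenvalues of $C$. We have $\sinh\theta\ge|\hat C_{12}|/C_{\max}$.

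Let $e$ be the first column of $\mathcal U$, and let $e_+$ and $e_-$ be its components along the two extreme eigenvectors of $C$. Then

$$
|\hat C_{12}|^2=\beta\,\|(1-ee^\dagger)Ce\|^2\ge\beta\,|e_+|^2|e_-|^2(C_{\max}-C_{\min})^2 .
$$

Here $\beta$ is an independent $\mathrm{Beta}(1,N-3)$ variable, equal to one when $N=3$. The factors $\beta^{-1/2}$ and $|e_+e_-|^{-1}$ have finite means and are independent of $C$. Moreover,

$$
\frac{C_{\max}}{C_{\max}-C_{\min}}\le\frac{E_N-E_1}{E_{N-1}-E_1}.
$$

The right side has finite mean, because the GUE density contains the factor $(E_{N-1}-E_1)^2$. This proves Eq. (E1).

### 3. The Poisson bath

Consider the event defined by the following conditions:

- The Poisson process has exactly one point $1/r$ in $[-1,1]$, and this point lies in $(0,\varepsilon)$.
- The associated vector satisfies $|v|\ge1$.
- The points outside $[-1,1]$ contribute at most $b$ in norm to each of $\Sigma$ and $A$.

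For a sufficiently large fixed $b$, this event has probability equal to a positive constant times $\varepsilon$.

Put $\lambda=r|v|^2\ge r>1/\varepsilon$ and $\hat v=v/|v|$. On this event, up to a scalar shift of $\Sigma$,

$$
\Sigma=\lambda\,\hat v\hat v^\dagger+O(1),\qquad A=r\lambda\,\hat v\hat v^\dagger+O(1).
$$

For the highest level, $\|\Pi\hat v\|=O(1/\lambda)$, and $E_N-\Sigma=\lambda+O(1)$ on $u^\perp$. It follows that $u^\dagger Au=r\lambda+O(1)$ and $\Pi A\Pi=O(1)$. Equation (7) gives

$$
C=\frac r\lambda\,\big[1+O(\varepsilon)\big],
$$

so $\theta=O(\varepsilon)$.

Thus $\Pr(\theta\le\varepsilon)$ is at least a positive constant times $\varepsilon$ for all small $\varepsilon$. The mean in Eq. (E1) is infinite, which proves Theorem 5. ∎
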